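# The Value of Side Information in a Single Queue with Retransmissions: Limits of the Delay–Dropping Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract**

The delay–dropping tradeoff of Giovanidis, Wunder and Bühler is optimal for a transmitter without channel state information. It is determined here how far side information can improve this tradeoff. Arrivals are Bernoulli, service is first come first served, and dropping is the only control. Each packet needs an independent number of transmissions, governed by an arbitrary fixed sequence of success probabilities.

Suppose that a transmitter knows this number for the packet in service and drops a fraction $\epsilon$ of the packets. Then the original tradeoff curve reaches the same average delay with a dropping fraction of at most $\epsilon(1+\ln(1/\epsilon))$. This function is the best possible for every $0<\epsilon<1$.

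For a transmitter that knows all arrivals and all required numbers of transmissions in advance, the largest factor by which the optimal cost can fall is $\frac12\ln(\delta/\ln\delta)+O(1)$ as the dropping penalty $\delta$ grows. Constant success probabilities suffice for both lower bounds. If packets may also be interrupted and reordered, the largest factor is $\Theta(\sqrt\delta)$.

## I. Introduction

An Automatic Retransmission reQuest (ARQ) protocol learns that a packet is hard to deliver only by spending slots on it. Meanwhile all later packets wait. A transmitter with channel state information (CSI) could abandon such a packet immediately. One that could also predict the traffic would abandon only the packets that cause congestion. Since estimation and prediction consume resources, it is useful to know how much they can achieve.

Giovanidis, Wunder and Bühler [1] formulate the choice between retransmitting and dropping as a Markov Decision Problem. They derive structural properties of the optimal policy and evaluate its delay–dropping tradeoff, assuming throughout that no CSI is available. The benefit of partial CSI for the throughput of repetition protocols is studied in [2].

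In queueing control, a loss system with known service times and a lookahead of one arrival is treated in [3]. The work closest to our question is that of Spencer, Sudan and Xu [4]. For an overloaded Markovian queue with a budget of diversions, they show that knowledge of the future turns a logarithmically diverging delay into a bounded one. The necessary amount of lookahead is investigated in [5], and for a loss network in [6]. In [4] the service randomness belongs to the server, so that no job is harder than another. Guarantees for static policies [7] and lower bounds on the reward–delay tradeoff [8] are also known for Markovian queues with controlled arrivals, where the competing policies are causal. We are not aware of an earlier distribution-free bound on the value of side information for the problem in [1].

In the present work the queue and the actions of [1] are retained, and only the information of the controller is changed. No monotonicity of the success probabilities and no condition on the load are assumed. For knowledge of the packet in service we find the exact worst-case gain in dropping at equal delay. For knowledge of the entire future we find the worst-case gain in cost up to an additive constant. In the latter case the guarantee is met by a random retry limit that does not observe the queue.

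Section II describes the model and Section III introduces random retry limits. Section IV bounds the possible improvement of the tradeoff. Section V gives the worst-case cost ratios, including the case of a free service order. Design rules follow in Section VI and conclusions in Section VII. The Appendix contains all proofs.

## II. A Single Queue with Retransmissions and Side Information

Time is slotted and the queue is initially empty. In each slot a packet arrives with probability $0<\lambda<1$, independently of other slots. It joins the queue in the following slot. The gap $A_i$ between arrivals $i$ and $i+1$ is thus geometric on $\{1,2,\ldots\}$ with mean $1/\lambda$.

The $k$-th transmission of a packet succeeds with probability $q_k\in[0,1]$, given that the earlier ones failed. Equivalently, packet $i$ has a *requirement* $S_i\in\{1,2,\ldots,\infty\}$ with

$$\Pr(S_i>k)=s_k:=\prod_{j=1}^k(1-q_j),\qquad s_\infty:=\lim_k s_k .$$

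The requirements are independent of each other and of the arrivals. They belong to the packets, as in a channel whose fading is drawn anew for each packet [9]. Power and rate are not adapted.

A policy gives packet $i$ a finite number $B_i$ of transmissions, with $1\le B_i\le S_i$. The dropping indicator is $D_i=\mathbf 1\{B_i<S_i\}$. Under First Come First Served (FCFS) service, the waiting time $W_i$ and the delay $T_i$ satisfy

$$W_1=0,\qquad W_{i+1}=(W_i+B_i-A_i)^+,\qquad T_i=W_i+B_i. \tag{1}$$

In particular, for $i>N$,

$$W_i\ \ge\ \max_{0\le n\le N}\ \sum_{j=i-n}^{i-1}(B_j-A_j). \tag{2}$$

**Definition 1** *A policy is **blind** if its decision to retransmit after a failure in slot $n$ depends only on the arrivals, feedback and actions before slot $n$, and on private randomness. It is **informed** if, while serving packet $i$, it may also use $S_1,\ldots,S_i$. It is **clairvoyant** if it may use all arrivals and all requirements, past and future.*

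The blind policies are the history dependent randomized policies of [1]. Imperfect CSI about the current packet is covered by the informed class, since it can be simulated from $S_i$.

**Definition 2** *A policy **attains** the pair $(T,\epsilon)$, where $T<\infty$ and $0\le\epsilon\le1$, if along some common sequence $n\to\infty$*

$$\limsup\frac1n\sum_{i\le n}\mathbf ET_i\le T,\qquad \limsup\frac1n\sum_{i\le n}\mathbf ED_i\le\epsilon .$$

Always $T\ge1$. For a penalty $\delta>0$, let $J_{bl}(\delta)\ge J_{in}(\delta)\ge J_{cl}(\delta)$ be the infima of $\lambda(T+\delta\epsilon)$ over the pairs attained in the three classes. The blind tradeoff is the convex curve traced by varying $\delta$,

$$T^*(x):=\sup_{\delta>0}\ \left[J_{bl}(\delta)/\lambda-\delta x\right]. \tag{3}$$

The cost in [1] is averaged over slots instead of packets. Little's law identifies the two averages for the optimal policy of [1], which is stationary and keeps the queue bounded. It also does so for the regenerative policies from which all our upper bounds are derived. Every statement below therefore remains true when $J_{bl}$ is read as the optimal cost $J^*$ of [1].

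## III. Random Retry Limits

Let $1=y_0\ge y_1\ge\cdots\ge0$, and suppose that $a_k:=y_ks_k\to0$. Draw a limit $\tau$ with $\Pr(\tau>k)=y_k$, independently of the requirement $S$, and transmit $B=\min(S,\tau)$ times. This needs no CSI and gives $\Pr(B>k)=a_k$. Define the continuous, increasing and concave function

$$\phi(\epsilon):=\epsilon\left(1+\ln\frac1\epsilon\right),\quad 0<\epsilon\le1,\qquad \phi(0):=0. \tag{4}$$

**Lemma 1** *The dropping probability of the random limit equals*

$$s_\infty+\sum_{k\ge1}(s_k-a_k)\,q_{k+1}. \tag{5}$$

*If $0\le\epsilon\le1$ and $a_k\ge s_k-\epsilon$ for all $k$, it is at most $\phi(\epsilon)$.*

To interpret the lemma, let $s_\infty<\epsilon\le s_1$. An informed transmitter that abandons the hardest fraction $\epsilon$ of the packets after one slot has $\Pr(B>k)=(s_k-\epsilon)^+$ for $k\geq1$. A blind transmitter reproduces this distribution exactly with $y_k=(1-\epsilon/s_k)^+$, and it drops a fraction of at most $\phi(\epsilon)$.

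**Definition 3** *A **static policy** applies independent copies of one bounded random limit to all packets.*

For a static policy put $b=\sum_{k\ge0}a_k$, $v=\sum_{k\ge1}ka_k$ and $\gamma=1/\lambda-b$. If $\gamma>0$, the discrete-time Pollaczek–Khinchine formula [10] gives the stationary waiting time $W$ and the average delay:

$$\mathbf Ez^W=\frac{\gamma}{1/\lambda-\sum_{k\ge0}a_kz^k},\qquad \text{average delay}=b+\frac v\gamma . \tag{6}$$

The formula holds for any bounded i.i.d. service times, independent of the arrivals, with $\Pr(B>k)=a_k$.

## IV. Limits of the Tradeoff under Side Information

### A. Knowledge of the Packet in Service

The comparison of Section III extends to informed policies that react to the queue in an arbitrary way, with no loss in delay.

**Theorem 1** *For any $\lambda$ and $\{q_k\}$, if an informed policy attains $(T,\epsilon)$, then*

$$J_{bl}(\delta)\le\lambda\left(T+\delta\,\phi(\epsilon)\right)\quad\text{for all }\delta>0. \tag{7}$$

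*Equivalently, $T^*(\phi(\epsilon))\le T$.*

For $\delta\ge1$, the tangent of $\phi$ at $1/\delta$ gives $\delta\phi(\epsilon)\le1+\delta\epsilon\ln\delta$. Together with $T\ge1$ this yields

**Corollary 1** *For $\delta\ge1$ it holds that $J_{bl}(\delta)\le\max\{2,\ln\delta\}\,J_{in}(\delta)$.*

The matching examples rest on a throughput constraint.

**Lemma 2** *If $q_k=q>0$ for all $k$, every pair attained by a blind policy satisfies $\epsilon\ge1-q/\lambda$.*

**Theorem 2** *Let $0<\epsilon<1$ and $0\le\epsilon'<\phi(\epsilon)$. There exist $\lambda$ and a constant sequence $q_k=q$ for which an informed policy attains dropping fraction $\epsilon$ with finite delay, whereas $T^*(\epsilon')=\infty$.*

Hence $\phi$ cannot be lowered at any point of $(0,1)$, even if the blind policy is allowed an arbitrarily larger finite delay.

### B. Knowledge of the Entire Future

A clairvoyant policy can time its drops so as to cancel fluctuations of the workload. Its service times then carry information about later packets, and the argument for Theorem 1 no longer applies. We use a direct lower bound on its delay.

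Suppose that a clairvoyant policy attains $(T,\epsilon)$ with $\epsilon>0$. Fix $\theta\ge50$ and set

$$K:=\min\{k\ge1:\ s_k\le(2\theta+1)\epsilon\},\qquad u:=\epsilon(K-1). \tag{8}$$

Packets with infinite requirement are always dropped, so $s_\infty\le\epsilon$ and $K$ is finite. For $1\le j<K$ and $0\le x\le(2\theta+1)\epsilon$, let $\sigma(x,j)$ be the static policy with

$$a_k=\begin{cases}s_k,&k<j,\\ s_k-x,&j\le k<K,\\ 0,&k\ge K.\end{cases} \tag{9}$$

It is well defined because $1-x/s_k$ is positive and non-increasing for $1\le k<K$. Write $b_x,v_x,\gamma_x$ for the parameters of $\sigma(x,1)$. Thus $\gamma_x=\gamma_0+x(K-1)$.

**Lemma 3** *Suppose $K\ge2$. Then $\gamma_\epsilon\ge0$, and for $x=(\theta+1)\epsilon$*

$$T\ \ge\ \left(1-\frac{3.2}{\sqrt\theta}\right)\left(b_x+\frac{v_x}{\gamma_x}\right). \tag{10}$$

*In particular, for $\theta=50$,*

$$b_0+\frac{v_0}{\gamma_\epsilon+50u}\ \le\ 4T. \tag{11}$$

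**Theorem 3** *For any $\lambda$ and $\{q_k\}$, suppose that a clairvoyant policy attains $(T,\epsilon)$ with $\epsilon>0$.*

*(a) For every $0<\eta\le1$, some static policy has delay at most $200T/\eta$ and dropping probability at most $(1+\eta)\epsilon\ln(1/\epsilon)+101\epsilon$.*

*(b) For every $\theta\ge50$, some static policy has delay at most $T/(1-3.2/\sqrt\theta)$ and dropping probability at most $(\theta+1)\epsilon\ln(1/\epsilon)+(2\theta+1)\epsilon$.*

By Theorem 2, the coefficient of $\epsilon\ln(1/\epsilon)$ in (a) cannot be brought below $1$.

## V. Worst-Case Cost Ratios

Theorem 3 gives a cost ratio of order $\ln\delta$. To find its precise value, we show that a large gain in dropping forces a large delay on the clairvoyant policy itself. All suprema below range over $\lambda$ and $\{q_k\}$.

**Theorem 4** *As $\delta\to\infty$,*

$$\sup\ \frac{J_{bl}(\delta)}{J_{cl}(\delta)}\ =\ \frac12\ln\frac{\delta}{\ln\delta}+O(1), \tag{12}$$

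$$\sup\ \frac{J_{bl}(\delta)}{J_{in}(\delta)}\ =\ \frac12\ln\delta+O(\ln\ln\delta). \tag{13}$$

*The upper bounds hold already for the best static policy. The lower bounds hold already for constant sequences $q_k=q$.*

The constants in the proof are large and have not been optimized. For informed policies and moderate penalties, Theorem 1 and Corollary 1 are the useful bounds.

The FCFS assumption is essential for a logarithmic ratio. An *unordered schedule* is clairvoyant and may transmit any one waiting packet in each slot. Interruptions do not change the requirements. As before, packet $i$ leaves after $B_i$ transmissions, with $1\le B_i\le S_i$, and $T_i$ is the number of slots it spends in the queue. Let $J_{un}(\delta)$ be the optimal cost in this class.

**Theorem 5** *As $\delta\to\infty$, it holds that $\sup J_{bl}(\delta)/J_{un}(\delta)=\Theta(\sqrt\delta)$. The lower bound is obtained with non-increasing $\{q_k\}$ and a schedule that uses no side information. It remains true with $J_{cl}$ in place of $J_{bl}$.*

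## VI. Design Rules

Theorem 1 turns a computed tradeoff curve of [1] into a converse for every dropping scheme based on estimates of the current packet's channel. At equal delay, the blind curve exceeds a dropping fraction $\epsilon$ achieved by such a scheme by a factor of at most $1+\ln(1/\epsilon)$. This factor is about $5.6$ for $\epsilon=10^{-2}$ and about $12.5$ for $\epsilon=10^{-5}$.

Theorem 4 shows that perfect prediction of the traffic and of later packets leaves the leading term of the worst-case cost gain unchanged. Larger gains require different actions. Theorem 5 identifies one such action, namely setting a failed packet aside and resuming it later.

## VII. Conclusions

We have bounded the improvement that side information can bring to an FCFS retransmission queue with Bernoulli arrivals and independent packet requirements. Knowledge of the packet in service changes the dropping fraction at equal delay by at most the map $\phi$, and this map is exact in the worst case. Knowledge of the entire future lowers the cost by a worst-case factor of $\frac12\ln(\delta/\ln\delta)+O(1)$. A free service order raises this factor to $\Theta(\sqrt\delta)$.

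For clairvoyant policies our comparison allows some increase in delay. The exact analogue of $\phi$ at equal delay is not determined here.

## APPENDIX

### A. Proofs of Lemmata 1 and 2

*Proof of Lemma 1:* The delivery probability is $\sum_{k\ge0}\Pr(S=k+1)\,y_k=\sum_{k\ge0}a_kq_{k+1}$. Subtracting it from $1=s_\infty+\sum_{k\ge0}s_kq_{k+1}$ gives (5).

Now assume $a_k\ge s_k-\epsilon$. Then $s_\infty\le\epsilon$, because $a_k\to0$. Since $s_kq_{k+1}=s_k-s_{k+1}$,

$$(s_k-a_k)q_{k+1}\le\min(s_k,\epsilon)\,q_{k+1}\le\int_{s_{k+1}}^{s_k}\min(1,\epsilon/z)\,dz .$$

The term $s_\infty$ equals the same integral over $(0,s_\infty)$. Thus (5) is at most $\int_0^1\min(1,\epsilon/z)\,dz=\phi(\epsilon)$. ∎

*Proof of Lemma 2:* Under a blind policy each transmission succeeds with conditional probability $q$. Hence $1-\mathbf ED_i=q\,\mathbf EB_i$. Take the term $n=N$ in (2) and average over $i$. This gives $T\ge N[(1-\epsilon)/q-1/\lambda]$ for every $N$, so the bracket cannot be positive. ∎

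### B. Proof of Theorem 1

*Proof:* Fix $\delta$ and write $g=J_{bl}(\delta)$. Let $U_n$ be the queue length and $\alpha_n$ the arrival indicator in slot $n$. We use the classical decomposition of a queue into downward passages, as in [11].

*Step 1: a price for each slot.* A *descent from $l$* is a blind strategy that starts with $l$ packets, none yet transmitted, and runs until the queue first holds $l-1$ packets. We require $\mathbf E\sum_nU_n<\infty$. Sending every packet once is such a strategy, since $\lambda<1$. Define

$$\Delta_l:=\inf_{\text{descents from }l}\ \mathbf E\Big[\sum_n(U_n-g)+\delta\cdot(\text{number of drops})\Big].$$

Descents from different levels correspond to each other by a shift of the queue length. Hence $\Delta_1\le\Delta_2\le\cdots<\infty$.

Repeating a descent from $1$ in every busy period gives a regenerative blind policy, whose cost is at least $g$. Idle periods have mean $1/\lambda$, so the renewal-reward theorem gives $\Delta_1\ge g/\lambda$. Therefore

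$$c_l:=l-g+\lambda\Delta_l\ \ge\ l .$$

*Step 2: one packet, served blindly.* Put $L=\lceil\delta\rceil$, $\hat\Delta_l=\Delta_{\min(l,L)}$ and $\hat c_l=c_{\min(l,L)}$. Consider a packet whose service starts at queue length $l$. Number its slots from $1$, so that $U_n=l+\alpha_1+\cdots+\alpha_{n-1}$. We claim that every blind rule for this packet satisfies

$$\hat\Delta_l\ \le\ \mathbf E\Big[\sum_{n\le B}\hat c_{U_n}+\delta D\Big]. \tag{14}$$

We may assume that the rule never retransmits after a slot with $U_n\ge L$. Indeed, whenever this restriction changes the outcome, it removes a slot of price $c_L\ge\delta$ and adds a penalty of at most $\delta$. The case $l>L$ is then identical to the case $l=L$.

For $l\le L$, the restricted rule has $\mathbf EB<\infty$ and $U_n\le L$ for $n\le B$. It leaves $U'=l-1+\sum_{n\le B}\alpha_n\le L$ packets. Follow it by nearly optimal descents from $U',U'-1,\ldots,l$. The result is a descent from $l$, and $\sum_{j=l}^{U'}\Delta_j=\sum_{n\le B}\alpha_n\Delta_{U_n}$. Consequently

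$$\Delta_l\le\mathbf E\Big[\sum_{n\le B}\left(U_n-g+\alpha_n\Delta_{U_n}\right)+\delta D\Big].$$

Since $\alpha_n$ is independent of $(U_n,\mathbf 1\{B\ge n\})$, it may be replaced by $\lambda$. This proves (14).

*Step 3: one packet, served with information.* Consider the given informed policy. Condition on its private randomness and on everything that precedes the service of packet $i$, including $S_1,\ldots,S_{i-1}$. Then $S_i$ and the coming arrivals $\alpha=(\alpha_1,\alpha_2,\ldots)$ are still independent, with their original laws. Let

$$r_k=\Pr(B_i>k\mid\alpha),\qquad \epsilon(\alpha)=\Pr(D_i=1\mid\alpha).$$

The number $r_k$ depends only on $\alpha_1,\ldots,\alpha_{k-1}$, and $s_k-\epsilon(\alpha)\le r_k\le s_k$.

Set $y_k=\min_{j\le k}r_j/s_j$, with $0/0:=1$. Draw $\xi$ uniformly from $(0,1)$, and retransmit after the $k$-th failure if and only if $\xi<y_k$. This is a blind rule. Given $\alpha$, it is a random limit with $a_k=y_ks_k\le r_k\to0$. Also $a_k\ge s_k-\epsilon(\alpha)$, because $s_k\le s_j$ for $j\le k$.

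By Lemma 1 this rule drops with conditional probability at most $\phi(\epsilon(\alpha))$. The slot prices are positive functions of $\alpha$ and $a_k\le r_k$, so its expected total price does not exceed that of the informed policy. Let $l_i$ be the queue length when the service of packet $i$ starts. Then (14) and Jensen's inequality give

$$\mathbf E\hat\Delta_{l_i}\ \le\ \mathbf E\sum_{n\in\text{service of }i}\hat c_{U_n}+\delta\,\phi(\mathbf ED_i). \tag{15}$$

*Step 4: summation.* Put $h(l)=\sum_{j=1}^l\hat\Delta_j$. Over the service of packet $i$, the value $h(U)$ changes by $\sum_n\alpha_n\hat\Delta_{U_n}-\hat\Delta_{l_i}$. Here $\mathbf EB_i\le\mathbf ET_i<\infty$, and in expectation $\alpha_n$ may again be replaced by $\lambda$. Thus (15) reads

$$\mathbf E\Big[\sum_{n\in\text{service of }i}\big(\min(U_n,L)-g\big)+\text{change of }h\Big]\ \ge\ -\delta\,\phi(\mathbf ED_i).$$

For an idle period the corresponding expectation is $-g/\lambda+\Delta_1\ge0$.

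Sum these inequalities up to the last slot of packet $m$, whose expected index is at least $m/\lambda$. Later packets are present only during the last $T_m$ slots, and at most $T_m$ of them are left behind. Hence

$$\sum_{i\le m}\left[\mathbf ET_i+\delta\,\phi(\mathbf ED_i)\right]+(L+\Delta_L)\,\mathbf ET_m\ \ge\ gm/\lambda .$$

Fix $0<\eta<1$. For each $n$ in the sequence of Definition 2, choose $m\in((1-\eta)n,n]$ with the smallest $\mathbf ET_m$. These values stay bounded as $n\to\infty$. Extend the sum to $i\le n$, divide by $n$ and use the concavity of $\phi$. The limit is $T+\delta\phi(\epsilon)\ge(1-\eta)g/\lambda$. Letting $\eta\to0$ gives (7). ∎

### C. Proof of Theorem 2

*Proof:* Choose $x\in(\epsilon',\phi(\epsilon))$. For small $q$ put $\lambda=q/(1-x)$ and $K=\lceil q^{-1}\ln(1/\epsilon)\rceil$. By Lemma 2, $J_{bl}(\delta)\ge\lambda\delta x$ for all $\delta$. Hence $T^*(\epsilon')=\infty$.

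Let the informed policy send packets with $S_i>K$ once and deliver all others. It drops the fraction $s_K=(1-q)^K\le\epsilon$. As $q\to0$, its load satisfies

$$\lambda\,\mathbf EB=\frac{1-s_K\left(q(K-1)+1\right)}{1-x}\ \longrightarrow\ \frac{1-\phi(\epsilon)}{1-x}<1 .$$

For small $q$ its delay is therefore finite by (6). ∎

### D. Proof of Lemma 3

*Proof:* On every sample path of the clairvoyant policy,

$$B_i\ \ge\ \min(S_i,K)-(K-1)D_i. \tag{16}$$

Insert this into the term $n=N$ of (2) and average over $i$. We obtain $T\ge N(b_0-u-1/\lambda)=-N\gamma_\epsilon$ for every $N$. Thus $\gamma_\epsilon\ge0$.

Now let $x=(\theta+1)\epsilon$ and omit the subscript $x$. For $\sigma(x,1)$ we have $a_k\ge\theta\epsilon$ when $1\le k<K$. Therefore

$$\gamma=\gamma_\epsilon+\theta u\ge\theta u,\qquad b\ge\theta u,\qquad v\ge\theta uK/2. \tag{17}$$

Put $w=v/\gamma$ and $\tilde T=b+w$. Let $\tilde B_i\le\min(S_i,K)$ be the service times of $\sigma(x,1)$. Let $\Sigma_n$ be a random walk with steps distributed as $\tilde B_i-A_i$, and let $M_N=\max_{0\le n\le N}\Sigma_n$. Insert (16) into (1) and (2) and average. Each drop is counted for at most $N+1$ values of $i$, so

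$$T\ \ge\ b+\mathbf EM_N-(N+1)u. \tag{18}$$

No independence of the drops has been used.

Next we bound $w-\mathbf EM_N$. Run the recursion (1) twice with the steps of $\Sigma$, once from $0$ and once from an independent stationary value $W$. After $n$ steps the two copies have means $\mathbf EM_n$ and $w$. Their difference is

$$\Big(W+\min_{0\le j\le n}\Sigma_j\Big)^+=\sum_{z=1}^W\mathbf 1\{\nu_z>n\},\qquad \nu_z:=\min\{n:\Sigma_n\le-z\}.$$

Since the gaps are geometric, the undershoot $-z-\Sigma_{\nu_z}$ has mean $1/\lambda-1$. Wald's identity gives $\gamma\,\mathbf E\nu_z=z+1/\lambda-1$, that is, $\mathbf E\nu_z-1=(z-1+b)/\gamma$.

Differentiating (6) twice gives $\mathbf E[W(W-1)]\le2w^2+Kw$. Hence

$$\sum_{n\ge1}(w-\mathbf EM_n)=\frac{\frac12\mathbf E[W(W-1)]+bw}{\gamma}\ \le\ Q:=\frac{w(\tilde T+K/2)}{\gamma}.$$

The summands are non-negative and non-increasing, so $w-\mathbf EM_N\le Q/N$. By (17),

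$$Qu\le w(\tilde T+w)/\theta\le2\tilde T^2/\theta .$$

With $N=\lceil\sqrt{Q/u}\,\rceil$, inequality (18) yields

$$T\ge\tilde T-2\sqrt{Qu}-2u\ge\tilde T\left(1-2\sqrt{2/\theta}-2/\theta\right).$$

For $\theta\ge50$ this implies (10).

For $\theta=50$ we have $a_k\ge\frac{50}{101}s_k$ for all $k<K$. Thus $b_0\le2.02\,b$ and $v_0\le2.02\,v$. Since $2.02/(1-3.2/\sqrt{50})<4$, inequality (11) follows. ∎

### E. Proof of Theorem 3

*Proof:* In part (a) take $\theta=50$. If $K=1$, sending every packet once gives delay $1$ and dropping probability $s_1\le(2\theta+1)\epsilon$. This suffices for both parts, so let $K\ge2$.

By (5), the dropping probability of $\sigma(x,j)$ is

$$s_K+x\sum_{k=j}^{K-1}q_{k+1}\ \le\ (2\theta+1)\epsilon+x(R_j+1),\qquad R_j:=\sum_{k=j}^{K-2}q_{k+1}. \tag{19}$$

Moreover $R_j\le\ln(s_j/s_{K-1})\le\ln\frac1{101\epsilon}$, so that $R_j+1\le\ln(1/\epsilon)$. Part (b) now follows from (10), with the policy $\sigma((\theta+1)\epsilon,1)$.

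For part (a), suppose that $x(K-j)\ge(1+\eta)u$. Then $\sigma(x,j)$ has $b\le b_0$, $v\le v_0$ and

$$\gamma\ge\gamma_\epsilon+\eta u\ge\frac{\eta}{50}(\gamma_\epsilon+50u).$$

By (6) and (11),

$$x(K-j)\ge(1+\eta)u\quad\Longrightarrow\quad\text{the delay of }\sigma(x,j)\text{ is at most }200T/\eta. \tag{20}$$

Choose $j=1$ and $x=(1+\eta)\epsilon$. ∎

### F. Proof of Theorem 4

Write $\Lambda=\frac12\ln(\delta/\ln\delta)$, and let $\delta$ be so large that $\Lambda\ge1200$. Note that $2\Lambda\le\ln\delta\le4\Lambda$.

*Proof of the upper bounds:* Let a clairvoyant policy attain $(T,\epsilon)$. Since $\epsilon$ may be increased by an arbitrarily small amount, we may assume $\epsilon>0$. We construct a static policy with cost at most $(\Lambda+1303)\,\lambda(T+\delta\epsilon)$. Take $\theta=50$.

Two cases are immediate. If $K=1$, sending every packet once costs at most $\lambda(T+101\delta\epsilon)$. If $K\ge2$ and $\gamma_\epsilon\ge2u$, then $\gamma_0=\gamma_\epsilon-u\ge(\gamma_\epsilon+50u)/52$. By (11) and (19), the policy $\sigma(0,1)$ then costs at most $\lambda(208T+101\delta\epsilon)$.

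In the remaining case $K\ge2$ and $\gamma_\epsilon<2u$, so (11) gives $v_0\le208uT$. Choose

$$\eta=400/\Lambda\le1/3,\qquad j=\lceil\eta(K-1)\rceil,\qquad x=(1+3\eta)\epsilon .$$

Then $x(K-j)\ge(1+3\eta)(1-\eta)u\ge(1+\eta)u$. By (20), the delay of $\sigma(x,j)$ is at most $\Lambda T/2$. Put $R=R_j$ and $z=(R-\Lambda)^+$. By (19), its dropping probability is at most

$$101\epsilon+(1+3\eta)\epsilon(\Lambda+z+1)\le(\Lambda+1303)\epsilon+2z\epsilon .$$

It suffices to show that $2\delta\epsilon z\le\Lambda T/2$.

We have $v_0\ge s_jj^2/2\ge s_j\eta^2(K-1)^2/2$. Combined with $v_0\le208uT$ and $K-1\ge K/2$, this gives $s_j\le832\,\epsilon T/(\eta^2K)$.

Use $-\ln(1-q)\ge q+q^2/2$ and the Cauchy–Schwarz inequality, and then $s_j\le1$ and $s_{K-1}>101\epsilon$:

$$e^{2R+R^2/K}\le\Big(\frac{s_j}{s_{K-1}}\Big)^2\le\frac{s_j}{(101\epsilon)^2}\le\frac{T}{\epsilon\eta^2K}.$$

Since $e^{R^2/K}\ge R^2/K$, we obtain

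$$T\ \ge\ \epsilon\,(\eta R)^2e^{2R}.$$

If $z>0$, then $\eta R\ge400$ and $e^{2R}=e^{2z}\delta/\ln\delta\ge2z\delta/\ln\delta$. Hence $2\delta\epsilon z\le T\ln\delta/400^2\le\Lambda T/2$. This proves the upper bound in (12), and thereby the one in (13). ∎

*Proof of the lower bounds:* For an integer $m\ge3$ take $q_k=1/m$. Call a packet *long* if $S_i>m^2$. This has probability

$$p=(1-1/m)^{m^2}\in[e^{-m-1},e^{-m}].$$

Let $B_i^\circ=1$ for long packets and $B_i^\circ=S_i$ for the others. Then $\mathbf EB_i^\circ=m-\kappa$, where $\kappa=p(m^2+m-1)<1$. For a number $0<d<\kappa$, set $1/\lambda=m-d$. Lemma 2 gives

$$J_{bl}(\delta)\ge\lambda\delta d/m. \tag{21}$$

*(i) An informed policy.* Take $d=p(m^2-1)$ and $B_i=B_i^\circ$. In (6) we have $\gamma=mp$, $b\le m$ and $v\le m^2$. The delay is thus at most $2m/p$, and the dropping fraction is $p$.

For $m=\lfloor\frac12\ln\delta-\ln\ln\delta\rfloor$ we have $\delta p^2\ge e^{-2}\ln^2\delta\ge4m^2/e^2$. Therefore

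$$\frac{J_{bl}}{J_{in}}\ge\frac{m-1}{1+2m/(\delta p^2)}\ge m-5 ,$$

which proves the lower bound in (13).

*(ii) A clairvoyant policy.* Take $d=\kappa/2$. Then both $A_i-S_i$ and $B_i^\circ-A_i$ have mean $-d$. We use Kingman's bound [12]: a random walk with i.i.d. steps of mean $-\mu<0$ and variance $\varsigma^2$ has expected supremum at most $\varsigma^2/(2\mu)$. Define

$$G_i:=\sup_{n\ge0}\sum_{t=i}^{i+n-1}(A_t-S_t)=(G_{i+1}+A_i-S_i)^+ .$$

Both $A_t$ and $S_t$ have variance at most $m^2$, so $\mathbf EG_i\le m^2/d$.

The policy drops packet $i$ after one slot if it is long and $W_i+1-A_i\ge G_{i+1}$. Otherwise it delivers the packet. The principle of dropping only when no future idling results is that of the no-job-left-behind policy in [4].

To bound the dropping fraction, let $I_i=(A_i-W_i-B_i)^+$ be the idle time after packet $i$, and let $\Phi_i=(G_i-W_i)^+$. If packet $i$ is dropped, then $I_i=\Phi_{i+1}=0$. Otherwise

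$$I_i+\Phi_{i+1}=(G_{i+1}+A_i-S_i-W_i)^+\le\Phi_i .$$

Hence $\sum_iI_i\le G_1$. Every drop saves at least $m^2$ slots, so

$$0\le W_{n+1}\le\sum_{i\le n}(S_i-A_i)-m^2\sum_{i\le n}D_i+G_1 .$$

The dropping fraction is therefore at most $\epsilon:=d/m^2$. Note that $\epsilon\ge e^{-m-1}/2$.

To bound the delay, observe that either $B_i=B_i^\circ$, or packet $i$ is long and $W_i+1-A_i<G_{i+1}$. In both cases

$$W_{i+1}\le\max\{W_i+B_i^\circ-A_i,\ G_{i+1}+S_i\}.$$

Extend the i.i.d. sequences to all integer indices and iterate:

$$W_{i+1}\le\sup_{n\ge0}\Big[G_{i+1-n}+S_{i-n}+\sum_{t=i-n+1}^i(B_t^\circ-A_t)\Big]. \tag{22}$$

Let $X_n,Y_n,Z_n$ be the centered sums, over $i-n<t\le i$, of $A_t-S_t$, $B_t^\circ-A_t$ and $S_t$ respectively. Their step variances are at most $2m^2$, $3m^2$ and $m^2$. Put $X^*=\sup_{n\ge0}(|X_n|-dn/5)$, and define $Y^*$ and $Z^*$ likewise. Kingman's bound, applied to both signs, bounds their means by $10m^2/d$, $15m^2/d$ and $5m^2/d$. The three terms in (22) satisfy

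$$\begin{aligned}
G_{i+1-n}&\le G_{i+1}+\max_{0\le r\le n}(X_n-X_r)\le G_{i+1}+2X^*+2dn/5,\\
S_{i-n}&=m+Z_{n+1}-Z_n\le m+2Z^*+d(2n+1)/5,\\
\textstyle\sum_t(B_t^\circ-A_t)&=Y_n-dn\le Y^*-4dn/5 .
\end{aligned}$$

The terms proportional to $n$ cancel. Adding $\mathbf EB_{i+1}\le m$, we get

$$\mathbf ET_{i+1}\le46m^2/d+2m+d/5\le50/\epsilon .$$

Finally take $m=\lfloor\Lambda\rfloor$. Then $\delta\epsilon^2\ge\ln\delta/(4e^2)\ge m/(2e^2)$, and (21) gives

$$\frac{J_{bl}}{J_{cl}}\ge\frac{m}{1+50/(\delta\epsilon^2)}\ge m-100e^2\ge\Lambda-740 .$$

This proves the lower bound in (12). ∎

### G. Proof of Theorem 5

*Proof:* Let $\delta\ge4$ and $M=\lceil\sqrt\delta\,\rceil$.

*Upper bound.* Let an unordered schedule attain $(T,\epsilon)$, where again we may assume $\epsilon>0$. Consider the FCFS queue with service times $\min(B_i,M)$. In both systems count only the first $n$ packets.

In the unordered system, let $V_t$ be the sum, over the packets present in slot $t$, of their remaining numbers of transmissions, each capped at $M$. This quantity falls by at most one per slot and rises by $\min(B_i,M)$ at arrival $i$. By induction it dominates the FCFS workload, and hence the FCFS queue length. It is also at most $M$ times the unordered queue length. Summing over $t$ shows that the total FCFS delay is at most $M\sum_{i\le n}T_i$.

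We have thus obtained a clairvoyant FCFS policy that attains $(MT,\epsilon)$ for the requirements $\min(S_i,M)$. Apply Theorem 3(a) to it with $\eta=1$, and use the resulting limit, capped at $M$, with the true requirements. The delay is unchanged, and the dropping probability grows by at most $s_M$.

A packet with $S_i>M$ is either dropped by the unordered schedule or has $T_i>M$. Hence $s_M\le\epsilon+T/M$. Using $\epsilon\ln(1/\epsilon)\le\epsilon\ln\delta+1/\delta$ and $T\ge1$,

$$J_{bl}/\lambda\le200MT+\delta T/M+2+(102+2\ln\delta)\,\delta\epsilon=O(\sqrt\delta)\,(T+\delta\epsilon).$$

*Lower bound.* Take $\lambda=1/4$, $q_1=1-1/M$ and $q_k=1/M$ for $k\ge2$. Send each new packet as soon as it joins the queue, use all other slots for the oldest undelivered packet, and never drop.

The number of waiting packets that have already failed is a birth–death chain, with upward probability $1/(4M)$ and downward probability $3/(4M)$. Its stationary mean is $1/2$. New packets contribute another $1/4$ to the mean queue length, so $J_{un}\le3/4$.

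Now let a clairvoyant FCFS policy attain $(T,\epsilon)$, and put $\epsilon_0=1/(101eM)$. If $\epsilon>\epsilon_0$, then $\delta\epsilon=\Omega(\sqrt\delta)$.

Otherwise the policy also attains $(T,\epsilon_0)$, and we apply (11) to this pair. For $1\le k\le M$ we have $s_k>1/(eM)$. Hence $K>M$ and $v_0\ge M/(2e)$. The denominator in (11) equals $4-b_{51\epsilon_0}\le3$, so $T\ge M/(24e)$. In both cases the cost is $\Omega(\sqrt\delta)$, and therefore $J_{bl}\ge J_{cl}=\Omega(\sqrt\delta)$. ∎
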